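# The Optimal Utility of Federated Learning with a Colluding Majority

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise secrets let workers learn privately without trusting the server, and for averaging they recover the utility of central differential privacy. We determine what they achieve for an arbitrary bounded loss over $d$ candidate models, including the exact constant. Suppose that $q\ge n/2$ of the $n$ workers reveal their secrets to the server, and that $d=n^a$ with $2L<a<2L+2$ for an integer $L$. If the best model has loss $\mathcal L_\star$, the smallest loss that can be guaranteed is
$$\min\Big\{1,\ 2^{-L}\mathcal L_\star+(1-2^{-L})\tfrac{2q}{n}\Big\}+o(1).$$
The lower bound allows unlimited interaction and computation. It is attained by RankSieve, a polynomial-time algorithm that uses $2L+2$ rounds of masked sums. We derive two consequences. When $f$ workers poison their data, nontrivial learning has a sharp threshold at $n-f=(2^L-1)(2q-n)$. When exactly half of the workers collude, the number of workers needed for even weak utility is $2^{\Theta(\sqrt{\log d})}$, whereas $O(\log d)$ suffice with one colluder fewer.

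## 1 Introduction

In federated learning, $n$ workers choose a common model through a server while keeping their data on their own machines. Their messages still carry information about those data, and differential privacy (DP) is the standard way to limit it. The cost of DP depends on who is trusted. Under central DP (CDP) the server is trusted, and $O(\log d)$ workers suffice to choose well among $d$ models (McSherry & Talwar, 2007). Under local DP (LDP) nobody is trusted, and about $d$ workers are needed (Ullman, 2018; Duchi & Rogers, 2019).

Secret-based local DP (SecLDP) lies between the two (Allouah et al., 2024). Every pair of workers shares random bits unknown to the server, so the workers can add noise that cancels in the sum. Allouah, Guerraoui and Stephan (2025) combined such noise with robust aggregation in their algorithm CafCor. They came close to the CDP rate on strongly convex losses, and asked for the optimal utility under SecLDP.

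**Threat models.** A colluding worker hands its secrets to the server, so the answer depends on the number $q$ of colluders. If $q<n/2$, the secrets provide private channels, and secure computation reproduces any CDP algorithm (Ben-Or et al., 1988). If $q=n-1$, no secret remains hidden. Cancelling noise keeps working in the range between, where general secure computation requires cryptographic assumptions. For averaging, any constant fraction of colluders costs only a constant factor. We study this range for general losses.

### 1.1 Contributions

We determine the optimal utility under SecLDP for arbitrary $[0,1]$-valued losses (Theorem 4.4). The minimax excess loss has the following limits.

| Colluders | $d\ll n^2$ | $n^2\ll d\ll n^4$ | $n^4\ll d\ll n^6$ | $n^6\ll d\ll n^8$ |
|---|---|---|---|---|
| $q<n/2$ (known) | 0 | 0 | 0 | 0 |
| $q=n/2$ | 0 | 1/2 | 3/4 | 7/8 |
| $q=0.6n$ | 0 | 0.6 | 0.9 | 1 |
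| $q=0.75n$ | 0 | 0.75 | 1 | 1 |

**Algorithm.** We give a two-round test of whether the total loss of a model is below $\tau$. If the total is at least $q+\tau/2$, the test reveals essentially nothing to any $q$ colluders. RankSieve applies it to growing random samples of models. Each stage certifies that the next will leak information on few models only.

**Lower bound.** We show that the map $\tau\mapsto q+\tau/2$ cannot be improved, and that every further factor $n^2$ in $d$ forces one more application of it. The proof combines an inequality for nested coalitions with a recursive hard instance.

**Collusion and poisoning.** We locate the exact boundary beyond which colluders and data poisoners together rule out any nontrivial guarantee (Corollary 4.1).

**Scope.** Privacy is information-theoretic throughout. Our algorithm assumes that colluders follow the protocol, on arbitrary data. The lower bound needs only such colluders, so it also holds against Byzantine ones. We do not settle the strongly convex problem with a Byzantine minority, for which CafCor was designed.

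### 1.2 Related Work

Correlated noise has mainly been analyzed for averaging and gradient methods (Sabater et al., 2022; Allouah et al., 2024; 2025; Vithana et al., 2024). Minimizing an arbitrary bounded loss is known as *private selection*. With an honest majority it can be done at near-central accuracy (Beimel et al., 2020; Damgård et al., 2024). Polynomial lower bounds in $d$ are known for one-round robust shuffling (Cheu & Ullman, 2021), non-interactive multi-server protocols (Cheu & Yan, 2023), and algorithms restricted to private aggregation (Asi et al., 2026). Our bound places no restriction on the algorithm and identifies the exact error.

Several ingredients come from earlier work.

- Splitting the workers into two sides goes back to Chor & Kushilevitz (1991), and to McGregor et al. (2010) for DP.
- The case $L=1$, $q=n/2$ of our lower bound is essentially the set-disjointness argument of Bar-Yossef et al. (2004), combined with fingerprinting (Tardos, 2008; Bun et al., 2014).
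- Switching workers one at a time follows the pan-privacy argument of Cheu & Ullman (2021).
- Encoding a count as the rank of a sum of random matrices is known in secure computation (Halevi et al., 2018; 2023).
- Paying privacy only for queries near a threshold is the idea of the sparse vector technique (Dwork & Roth, 2014).

The second round of our test, the sieve, and the recursive instance are what produce the exact formula.

## 2 Problem Statement

There are $n$ workers, a server, and $d$ models $\theta\in[d]$. The data of worker $i$ determine a loss $\mathcal L_i:[d]\to[0,1]$, which may be arbitrary. Let $\mathcal L=\frac1n\sum_i\mathcal L_i$ and $\mathcal L_\star=\min_\theta\mathcal L(\theta)$. When losses are 0 or 1, we say that $\theta$ *suits* worker $i$ if $\mathcal L_i(\theta)=0$.

This problem is an instance of smooth minimization over $\mathbb R^d$ with bounded gradients. It corresponds to the losses $w\mapsto\sum_\theta\mathrm{softmax}(w)_\theta\,\mathcal L_i(\theta)$.

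### 2.1 Robustness

Up to $f$ workers are *poisoners*, who run the algorithm on losses of their choice. Let $\mathcal H$ be the set of the other $n-f$ workers, and let $\mathcal L_{\mathcal H}$ be their average loss.

**Definition 2.1.** An algorithm with output $\hat\theta$ is *$(f,\varrho)$-robust* if $\mathbb E[\mathcal L_{\mathcal H}(\hat\theta)]-\min_\theta\mathcal L_{\mathcal H}(\theta)\le\varrho$ for all losses and all $\mathcal H$.

### 2.2 Differential Privacy

Each pair of workers shares a secret $S_{ij}$ of unlimited length. The secrets are independent of each other and of the data. An algorithm exchanges finitely many messages, possibly real-valued. Each message is a function of the earlier messages and of the sender's data, coins and secrets. The *transcript* $\Pi$ consists of all messages, including the server's output. For $Q\subseteq[n]$, let $S_Q$ denote the secrets with an endpoint in $Q$.

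**Definition 2.2 (SecLDP).** An algorithm is *$(\varepsilon,\delta,q)$-SecLDP* if the following holds for every $Q$ with $|Q|\le q$. For any two inputs that differ only in the data of one worker outside $Q$, the resulting laws $\mathbb P,\mathbb P'$ satisfy
$$\mathbb P[(\Pi,S_Q)\in E]\le e^\varepsilon\,\mathbb P'[(\Pi,S_Q)\in E]+\delta\qquad\text{for all events }E.$$

The lower bound uses only this definition. Our algorithm also protects the larger *view* of $Q$, which includes the data and coins of its members.

### 2.3 Assumptions

Throughout, $n/2\le q<n$, and we write
$$t:=2q-n.$$
Theorems 4.1 to 4.3 are non-asymptotic. We compare them in the following regime.

**Assumption 2.1.** The budget $\varepsilon>0$ is fixed and $n\to\infty$. Moreover $n^{-O(1)}\le\delta=o(1/n)$, $q/n\to\beta<1$, and $d=n^{a+o(1)}$, where $2L<a<2L+2$ for an integer $L\ge0$.

## 3 Algorithm: RankSieve

The secrets are used only for *masked sums* over a prime field $\mathbb F_p$ (Chaum, 1988; Bonawitz et al., 2017). To sum values $y_i$, each pair reads a fresh uniform mask $r_{ij}$ from its secret. Worker $i$ then publishes $y_i+\sum_{j>i}r_{ij}-\sum_{j<i}r_{ji}$.

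**Rank test.** Algorithm 1 decides whether integers $N_i\ge0$ held by the workers sum to less than $2m$.

> **Algorithm 1: RankTest$(m)$**
>
> 1. Worker $i$ draws uniform matrices $U_i\in\mathbb F_p^{2m\times N_i}$ and $V_i,V_i'\in\mathbb F_p^{N_i\times m}$.
> 2. The workers compute $A=\sum_iU_iV_i$ by a masked sum.
> 3. Using a fixed rule, everyone derives from $A$ a matrix $P\in\mathbb F_p^{m\times2m}$ of rank $m$ with $PA=0$.
> 4. The workers compute $B=\sum_iPU_iV_i'$ by a masked sum.
> 5. Accept if $\operatorname{rank}A<m$ or $\operatorname{rank}B<m$.

Summing one $2m\times2m$ matrix would give the same decision. However, the colluders could subtract their own terms and read off any outside total below $2m$. In Algorithm 1 their terms enter $P$, and so can no longer be removed from the second round.

**Parameters.** Given $\varepsilon,\delta\in(0,1)$ and integers $0\le L<n$ and $1\le R\le n$, set
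$$K=\lceil d^{1/(L+1)}\rceil,\qquad \lambda=\lceil\log(100n^2d/\delta)\rceil,\qquad J=R(L+1)K\lambda,$$
$$\sigma=2\sqrt{J\lambda}/\varepsilon,\qquad \Gamma=\lceil\sigma\sqrt{2\lambda}\rceil,\qquad c=\Big\lceil\frac{\lambda n}{n-q}\Big\rceil,\qquad \Delta=2c\Gamma .$$
Let $p$ be the least prime with $p\ge1+e^\lambda$. A *noise share* is a sample of $\mathcal N(\Gamma,\sigma^2)$, rounded to the nearest integer and clipped to $[0,2\Gamma]$. For $r\in[R]$ and $l=L,\dots,1$, define
$$m_{r,L}=\Big\lceil\frac{rn/R+\Delta}2\Big\rceil+1,\qquad m_{r,l-1}=\Big\lceil\frac{q+m_{r,l}+\Delta}2\Big\rceil+1.\tag{1}$$

> **Algorithm 2: RankSieve**
>
> 1. Worker $i$ draws independent bits $z_{i\theta}\sim\mathrm{Ber}(\mathcal L_i(\theta))$.
> 2. The server publishes a uniformly random order of the models. Let $\Theta_l$ be the first $\min\{d,K^{l+1}\}$ of them.
> 3. The server publicly fills $c$ committee seats with independent uniformly random workers.
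> 4. For all runs $r\in[R]$ in parallel, and for $l=0,\dots,L$ in order:
>    - For every $\theta\in\Theta_l$ in parallel, execute RankTest$(m_{r,l})$. The input of worker $i$ is $z_{i\theta}$ plus one fresh noise share for each seat it holds.
>    - If a test accepts, run $r$ stops and proposes an accepted model.
> 5. Output the proposal of the smallest $r$ that has one.

Run $r$ works under the guess $\mathcal L_\star\le r/R$. The total noise in each test lies in $[0,\Delta]$. The algorithm uses $2L+2$ rounds of masked sums, and its running time is polynomial in $n$, $d$, $1/\varepsilon$ and $1/\delta$.

## 4 Theoretical Analysis

### 4.1 Privacy Analysis

The results of this subsection are proved in Appendix A. Write $\bar Q=[n]\setminus Q$ and $N_Q=\sum_{i\in Q}N_i$.

**Proposition 4.1.** RankTest$(m)$ has the following properties for every coalition $Q$.

1. If $\sum_iN_i<2m$, it always accepts. Otherwise it accepts with probability at most $2/(p-1)$.
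2. The law of the view of $Q$ depends on the inputs outside $Q$ only through $N_{\bar Q}$.
3. If $N_Q\ge m$ and $N_{\bar Q}\ge m$, this law is within total variation distance $3/(p-1)$ of a law that does not depend on the inputs outside $Q$.

If a model has total loss at least $q+m$, then any $q$ workers hold at least $m$ of it, and so do the other $n-q$. Testing that model is therefore almost free. Now suppose that stage $l-1$ accepts nothing. Then its random sample contained no model that is costly at stage $l$, so stage $l$ is likely to meet at most $K\lambda$ such models.

**Theorem 4.1.** RankSieve is $(\varepsilon,\delta,q)$-SecLDP.

### 4.2 Utility Analysis

The following bound is proved in Appendix B.

**Theorem 4.2.** On every input, RankSieve satisfies
$$\mathbb E[\mathcal L(\hat\theta)]\le2^{-L}\Big(\mathcal L_\star+\frac1R\Big)+(1-2^{-L})\frac{2q}n+O\Big(\frac{\lambda^{5/2}\sqrt{R(L+1)K}}{\varepsilon(n-q)}\Big)+\sqrt{\frac{\log d}{2n}}+\delta .$$

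When $n-q=\Theta(n)$, the noise term vanishes as soon as $d^{1/(L+1)}$ is polynomially smaller than $n^2$.

### 4.3 Lower Bound

The next theorem, proved in Appendix C, applies to all algorithms.

**Theorem 4.3.** Let $\eta\in(0,1)$, and let $k,L\ge1$ and $b\ge0$ be integers with $k^L\le d$. Let $W\subseteq[n]$ satisfy $|W|\le2^L(b+t)-t$. For every $(\varepsilon,\delta,q)$-SecLDP algorithm there are 0–1 losses such that some model suits all workers in $W$, while the expected number of workers suited by $\hat\theta$ is at most
$$b+L(2\eta n+\log k)+\frac{10\cdot2^Ln^2}{\sqrt\eta}\Big(\frac{3e^\varepsilon}{\sqrt k}+\delta\Big).$$

The proof shows that $k\gg n^2$ decoys, each suiting about $b$ workers, can conceal a model that suits $2b+t$ workers. The decoys can in turn be concealed by weaker decoys, at the price of another factor $k$ in $d$.

### 4.4 Privacy-Utility Trade-off

Combining the three theorems gives our main result. The proofs for this subsection are in Appendix D.

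**Theorem 4.4.** Under Assumption 2.1, for every $u\in[0,1]$,
$$\inf_{\mathcal A}\ \sup_{\mathcal L_\star\le u}\ \mathbb E[\mathcal L(\hat\theta)]\ \longrightarrow\ \min\big\{1,\ 2^{-L}u+(1-2^{-L})\,2\beta\big\},$$
where the infimum is over $(\varepsilon,\delta,q)$-SecLDP algorithms. RankSieve attains the limit without knowing $u$. The minimax excess loss tends to $\min\{1,\,2\beta(1-2^{-L})\}$.

Thus, once half of the workers collude, the excess loss jumps from $0$ to $\beta$ as $d$ passes $n^2$. Poisoning further restricts the range in which anything can be learned.

**Corollary 4.1.** Under Assumption 2.1, let $f/n\to\phi<1$. An $(\varepsilon,\delta,q)$-SecLDP algorithm can be $(f,\varrho)$-robust with $\varrho$ bounded away from $1$ if and only if
$$1-\phi>(2^L-1)(2\beta-1).$$

For $\beta>1/2$, the number of workers needed for a nontrivial guarantee is therefore $d^{1/(2s)+o(1)}$, where
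$$s=\Big\lceil\log_2\frac{2\beta-\phi}{2\beta-1}\Big\rceil .$$
The exponent is below $1/2$ exactly when $\phi<2(1-\beta)$, and it tends to $0$ as $\beta\downarrow1/2$. At $q=n/2$ the requirement is neither polynomial nor polylogarithmic in $d$.

**Corollary 4.2.** Fix $\varepsilon>0$. Let $n$ be even and large, $q=n/2$ and $\delta=n^{-4}$. Consider 0–1 losses for which some model suits every worker.

1. If $d\le n^{(\log_2n)/4}$, the output of RankSieve suits at least $n^{3/4}/3$ workers in expectation.
2. If $d\ge n^{8\lceil\log_2n\rceil}$, no $(\varepsilon,\delta,q)$-SecLDP algorithm can guarantee more than $O(\log^2n)$.

In particular, the least $n$ at which one can guarantee to suit $\sqrt n$ workers, among large $n$, is $2^{\Theta(\sqrt{\log d})}$.

## 5 Conclusion

For general bounded losses and a colluding majority, the optimal utility under SecLDP follows one recursion. Each factor $n^2$ in the number of models halves the distance between the attainable loss and $2q/n$. Masked sums already attain this optimum. We leave open the behaviour inside the transitions $d\approx n^{2L}$, and the optimal utility when colluders may also deviate from the protocol.

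## Impact Statement

This work is theoretical. RankSieve has no proven privacy guarantee against colluders who deviate from the protocol, and should not be deployed against them.

## Organization of the Appendix

Appendices A and B analyze the privacy and utility of RankSieve. Appendix C proves the lower bound, and Appendix D derives the results of Section 4.4.

## A Privacy Analysis: Proof of Proposition 4.1 and Theorem 4.1

### A.1 Proof of Proposition 4.1

We use two facts. A uniform matrix over $\mathbb F_p$ fails to have full rank with probability at most $\sum_{j\ge1}p^{-j}=1/(p-1)$. A uniform matrix stays uniform when multiplied on the right by a matrix of full column rank, or on the left by one of full row rank.

For a set $T$ of workers, let $U_T$ place the $U_i$, $i\in T$, side by side, and let $V_T$ and $V'_T$ stack the $V_i$ and the $V_i'$. Put $A_T=U_TV_T$ and $B_T=PU_TV_T'$. We omit the subscript when $T=[n]$.

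*Part 1.* If $\operatorname{rank}A=m$, then $\ker P$ is the column space of $A$, and so $\operatorname{rank}[A\,|\,UV']=m+\operatorname{rank}B$. Hence the test accepts exactly when the $2m\times2m$ matrix $U[V\,|\,V']$ is singular. This always happens if $\sum_iN_i<2m$. Otherwise $U$ has full row rank except with probability $1/(p-1)$. In that case the product is uniform, and is singular with probability at most $1/(p-1)$.

*Part 2.* Fix the masks with an endpoint in $Q$. The remaining masks add a uniform zero-sum tuple to the messages of $\bar Q$. These messages are therefore uniform subject to their sum. So the view can be sampled from the inputs and coins of $Q$ together with $(A_{\bar Q},B_{\bar Q})$. Given the matrices of $Q$, the law of this pair depends only on $N_{\bar Q}$.

*Part 3.* We compare $(A_{\bar Q},B_{\bar Q})$ with a uniform pair independent of the coins of $Q$. Condition on any $V_Q$ of rank $m$. Then $A_Q$ is uniform, so $A$ and $P$ are independent of $(U_{\bar Q},V_{\bar Q})$. It follows that $PU_{\bar Q}$ is a uniform $m\times N_{\bar Q}$ matrix. Removing the conditioning,
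$$\mathbb P[\operatorname{rank}(PU_{\bar Q})<m]\le2/(p-1).$$
Outside this event, $B_{\bar Q}$ is uniform given all the random matrices drawn in step 1 other than $V'_{\bar Q}$. We may thus replace it by a fresh uniform matrix at cost $2/(p-1)$. Finally, $A_{\bar Q}$ is independent of the coins of $Q$, and is uniform whenever $V_{\bar Q}$ has rank $m$. Replacing it costs another $1/(p-1)$. ∎

### A.2 Proof of Theorem 4.1

DP is preserved under mixtures, so we may fix two bit matrices $z,z'$ that differ in the row of one worker outside $Q$. By enlarging $Q$ we may assume that $|Q|=q$. Let $N(\theta)=\sum_iz_{i\theta}$. The corresponding total for $z'$ differs by at most one.

Call $\theta$ *exposed at $(r,l)$* if $N(\theta)\le q+m_{r,l}$. For $l\ge1$, call $(r,l)$ *blocked* if $\Theta_{l-1}$ contains a model exposed at $(r,l)$. Under either input, such a model has noisy total at most $q+m_{r,l}+1+\Delta$, which is less than $2m_{r,l-1}$ by (1). It is therefore accepted if run $r$ reaches stage $l-1$. Hence blocked stages are never executed.

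**Public randomness.** Let $l\ge1$. Given $\Theta_l$, the set $\Theta_{l-1}$ is a uniform subset of relative size at least $1/K$. If $\Theta_l$ contains more than $K\lambda$ models exposed at $(r,l)$, then $\Theta_{l-1}$ misses all of them with probability at most $(1-1/K)^{K\lambda}\le e^{-\lambda}$. Also, all committee seats belong to $Q$ with probability $(q/n)^c\le e^{-\lambda}$.

So, except with probability $(RL+1)e^{-\lambda}\le\delta/100$, every unblocked stage has at most $K\lambda$ exposed models and some seat belongs to $\bar Q$. Fix such an order and committee.

**Two kinds of tests.** Imagine that all tests, at most $n^2d$ in number, are carried out in advance. They are independent. Let $\mathcal J$ consist of all tests of stage $0$ and the tests of exposed models at unblocked stages $l\geq1$. Then $|\mathcal J|\le J$. Under both inputs, the view of $Q$ is the same function of its views in the tests of $\mathcal J$ and in the tests of unexposed models at stages $l\ge1$.

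An unexposed model has total at least $q+m_{r,l}$ under both inputs. Since $|Q|,|\bar Q|\le q$ and the noise is nonnegative, part 3 of Proposition 4.1 applies. We may replace the view in this test by one whose law is common to $z$ and $z'$, at cost $3e^{-\lambda}$.

For the tests in $\mathcal J$, part 2 shows that the view is a post-processing of the noisy totals of $\bar Q$. Choose one seat held in $\bar Q$ and remove the clipping of its noise shares, at cost $2e^{-\lambda}$ per test. Since the counts are integers, the noisy totals are then a post-processing of a Gaussian mechanism with standard deviation $\sigma$ and $\ell_2$-sensitivity at most $\sqrt J$. For $\varepsilon<1$, this mechanism is $(\varepsilon,\delta/4)$-DP whenever $\sigma>\sqrt{2J\log(5/\delta)}/\varepsilon$ (Dwork & Roth, 2014, Theorem A.1). Our $\sigma$ satisfies this.

The replacements cost at most $3n^2de^{-\lambda}\le0.03\delta$ in total variation under each input. The total additive privacy parameter is therefore at most
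$$\delta/100+\delta/4+(1+e)\cdot0.03\delta<\delta.\qquad∎$$

## B Utility Analysis: Proof of Theorem 4.2

By (1), we have $2m_{r,L}\le rn/R+\Delta+4$ and $2m_{r,l-1}\le q+m_{r,l}+\Delta+4$. Downward induction on $l$ gives the first inequality below, and $rn/R\le2q$ gives the second:
$$2m_{r,l}\le2^{l-L}\frac{rn}R+(1-2^{l-L})2q+2\Delta+8\le2^{-L}\frac{rn}R+(1-2^{-L})2q+2\Delta+8.\tag{2}$$

Fix $z$, and let $N_\star=\min_\theta N(\theta)$. Let $r_\star\in[R]$ be the least $r$ with $rn/R\ge N_\star$, so that $r_\star n/R\le N_\star+n/R$. Run $r_\star$ makes a proposal, because at stage $L$ it would accept a minimizer of $N$. The output thus comes from a run $r\le r_\star$.

Except with probability $2n^2d/(p-1)\le\delta$, every model accepted at $(r,l)$ has $N(\theta)<2m_{r,l}$. By (2),
$$\mathbb E\Big[\frac{N(\hat\theta)}n\Big]\le2^{-L}\Big(\frac{\mathbb E N_\star}n+\frac1R\Big)+(1-2^{-L})\frac{2q}n+\frac{2\Delta+8}n+\delta.$$
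We have $\mathbb EN_\star\le n\mathcal L_\star$. Hoeffding's lemma gives
$$\mathbb E\max_\theta\big(\mathcal L(\theta)-N(\theta)/n\big)\le\sqrt{\log d/(2n)}.$$
Substituting the value of $\Delta$ completes the proof. ∎

## C Lower Bound: Proof of Theorem 4.3

### C.1 Proof Outline

In this appendix, worker $i$ holds row $i$ of a binary matrix, and a one means that the model suits the worker. We write $\mathbf 1_W$ for the indicator column of $W$. The *weight* of a column is its number of ones.

Two random matrices are *$\alpha$-close* if, for every $(\varepsilon,\delta,q)$-SecLDP algorithm, the two laws of the transcript are within total variation distance $\alpha$. Closeness is preserved when each row is transformed separately, using auxiliary randomness independent of the matrix. Indeed, once that randomness is fixed, an algorithm preceded by these local maps is still SecLDP. Put
$$\zeta=\frac{e^\varepsilon}{\sqrt k}+\delta,\qquad\alpha=\frac{5n\zeta}{\sqrt\eta}.$$

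The first lemma conceals one model among decoys.

**Lemma C.1.** Let $W$ be the disjoint union of $W_0,W_1,W_2$, where $|W_0|\le t$ and $|W_1|,|W_2|\le n-q$. There are $\alpha$-close random $n\times k$ matrices $Y,Y'$, zero outside the rows of $W$, such that:

1. every column of $Y$ vanishes on $W_1$ or on $W_2$;
2. the entries of $Y$ in the rows of $W_0$ are independent $\mathrm{Ber}(\eta)$ variables;
3. some column of $Y'$ equals $\mathbf 1_W$.

The second lemma iterates the first.

**Lemma C.2.** Let $l\ge0$ and $|W|\le b_l:=2^l(b+t)-t$. There are $(2^l-1)\alpha$-close random $n\times k^l$ matrices $Z,Z'$, zero outside the rows of $W$, with two properties. Some column of $Z'$ equals $\mathbf 1_W$, and the largest column weight of $Z$ has expectation at most $b+l(2\eta n+\log k)$.

### C.2 Proof of Theorem 4.3

Take $Z,Z'$ from Lemma C.2 with $l=L$ and privacy parameters $(\varepsilon+\log3,\delta)$. Pad them with zero columns up to $d$ columns.

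Extend the given algorithm by one step. The server names a uniformly random worker, who publishes whether $\hat\theta$ suits it, flipping the answer with probability $1/4$. By composition, the extended algorithm is $(\varepsilon+\log3,\delta,q)$-SecLDP.

If $X$ is the number of workers suited by $\hat\theta$, the published bit has mean $\frac14+\frac{\mathbb EX}{2n}$. Closeness gives
$$\mathbb E_{Z'}X\le\mathbb E_ZX+2n\cdot2^L\alpha\le b+L(2\eta n+\log k)+2n\cdot2^L\alpha,$$
with $\alpha$ evaluated at $\varepsilon+\log 3$. Some realization of $Z'$ satisfies the same bound. ∎

### C.3 Proof of Supporting Lemmas

#### C.3.1 Technical Lemmas

Partition the workers into groups $G_0,\dots,G_{t+1}$. For $0\le g\le t$, *cut $g$* separates $G_0\cup\dots\cup G_g$ from the other workers. Let $C_g$ consist of $\Pi$ and the secrets with one endpoint on each side of this cut.

Suppose that the groups have independent inputs from finite sets, and that each group has a base law and an alternative law. Let $\mathbb P$ use all the base laws, and let $\mathbb P^*$ use all the alternatives. Let $\mathbb P^g$ use the alternative for group $g$ only. We write $\mathrm{TV}_X$ for the total variation distance between two laws of $X$.

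**Lemma C.3.** For every algorithm, private or not,
$$\mathrm{TV}_\Pi(\mathbb P^*,\mathbb P)\le\sum_{g=0}^t\Big(\mathrm{TV}_{C_g}(\mathbb P^g,\mathbb P)+\mathrm{TV}_{C_g}(\mathbb P^{g+1},\mathbb P)\Big).$$

*Proof.* We may assume that each alternative law has a density $\rho_g$ with respect to its base law. Otherwise, mix a fraction $\xi$ of the alternative into the base law and let $\xi\to0$. All expectations below are under $\mathbb P$.

*Conditional independence.* The *variables of a side* of a cut are its inputs, its coins and its internal secrets. We count the server's coins on the left. Given the crossing secrets, the two sides are initially independent. Each message is a function of the crossing secrets, the earlier messages, and the variables of one side. Conditioning on it preserves the independence. Hence the two sides of cut $g$ are independent given $C_g$.

*Truncation.* Let $u_g=\mathbb E[\rho_g\mid C_{g-1}]$ for $g\ge1$ and $v_g=\mathbb E[\rho_g\mid C_g]$ for $g\le t$. Set $u_0=v_{t+1}=1$, and define
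$$w_g=\frac{\rho_g}{\max(1,u_g)\max(1,v_g)}\le\rho_g .$$
Let $C_{-1}$ be trivial and let $C_{t+1}=C_t$. Then, for $0\le g\le t+1$,
$$\mathbb E[w_g\mid C_{g-1}]\le1,\qquad\mathbb E[w_g\mid C_g]\le1.\tag{3}$$
For $x,y\ge1$ we have $1-\frac1{xy}\le(1-\frac1x)+(1-\frac1y)$. Multiplying by $\rho_g$ and taking expectations gives
$$1-\mathbb Ew_g\le\mathbb E(u_g-1)_++\mathbb E(v_g-1)_+.\tag{4}$$
The right sides of (4), summed over $g$, equal the right side of the lemma.

*Propagation.* Let $F_{-1}=1$ and $F_g=\mathbb E[w_0\cdots w_g\mid C_g]$. For $g\ge1$, the product $w_0\cdots w_{g-1}$ is a function of $C_{g-1}$ and the left variables of cut $g-1$. The pair $(w_g,C_g)$ is a function of $C_{g-1}$ and the right variables of that cut. Conditional independence gives
$$F_g=\mathbb E[F_{g-1}w_g\mid C_g],$$
and this also holds for $g=0$. By (3) and induction, $0\le F_g\le1$. Using (3) again,
$$\mathbb EF_{g-1}-\mathbb EF_g=\mathbb E\big[F_{g-1}(1-\mathbb E[w_g\mid C_{g-1}])\big]\le1-\mathbb Ew_g .$$

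Finally, $F_{t+1}$ is at most $1$, and at most $\mathbb E[\prod_g\rho_g\mid C_t]$, which is the density of the law of $C_t$ under $\mathbb P^*$. Therefore
$$\mathrm{TV}_{C_t}(\mathbb P^*,\mathbb P)\le1-\mathbb EF_{t+1}\le\sum_g(1-\mathbb Ew_g).$$
Since $C_t$ contains $\Pi$, inequality (4) completes the proof. ∎

**Lemma C.4.** Let $(\nu_y)_{y\in\{0,1\}^k}$ be laws with $\nu_y(E)\le e^\varepsilon\nu_{y'}(E)+\delta$ for all $y,y',E$. Let $y$ have independent coordinates with standard deviations $\sigma_j$. Let $\kappa_j$ be the total variation distance between the mixtures $\mathbb E\nu_y$ obtained by setting $y_j=1$ and by setting $y_j=0$. Then $\sum_j\sigma_j\kappa_j\le k\zeta/2$.

*Proof.* Constant coordinates contribute nothing and can be dropped. Let $\nu=\mathbb E\nu_y$, $h_y=d\nu_y/d\nu$ and $\bar h_y=\min(h_y,e^\varepsilon)$. Averaging the hypothesis over $y'$ gives $\int(h_y-\bar h_y)\,d\nu\le\delta$. Hence
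$$\kappa_j\le\tfrac12\int|D_j|\,d\nu+\delta,\qquad\text{where } D_j=\mathbb E[\bar h_y\mid y_j=1]-\mathbb E[\bar h_y\mid y_j=0].$$
At each output point, $\sigma_jD_j$ is the coefficient of $y\mapsto\bar h_y$ along $(y_j-\mathbb Ey_j)/\sigma_j$. These functions are centered and orthonormal, so Bessel's inequality gives $\sum_j\sigma_j^2D_j^2\le\operatorname{Var}(\bar h_y)\le e^{2\varepsilon}/4$. By Cauchy–Schwarz and $\sigma_j\le\frac12$,
$$\sum_j\sigma_j\kappa_j\le e^\varepsilon\sqrt k/4+k\delta/2\le k\zeta/2.\qquad∎$$

#### C.3.2 Proof of Lemma C.1

Choose disjoint groups $G_0\supseteq W_1$ and $G_{t+1}\supseteq W_2$ of size $n-q$ that avoid $W_0$. The other $t$ workers form the singleton groups $G_1,\dots,G_t$. Each side of each cut has at most $q$ workers and holds all the crossing secrets. Therefore every $C_g$ is $(\varepsilon,\delta)$-DP for every worker.

**The instance.** Give the columns independent labels $\omega_j=(s_j,\mu_j)$. Here $s_j$ is uniform in $\{0,1,2\}$, and $\mu_j$ independently has density $1/(\pi\sqrt{\mu(1-\mu)})$ on $(0,1)$. Given $\omega$, let $\mathbb Q_\omega$ be the law with independent entries in which entry $(i,j)$ is

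- $\mathrm{Ber}(\eta)$ if $i\in W_0$;
- $\mathrm{Ber}(\mu_j)$ if $s_j\ne0$ and $i\in W_{s_j}$;
- zero otherwise.

To draw $Y$, choose $\omega$ and a uniform column $j$, reset $s_j$ to $0$, and sample from the resulting law. To draw $Y'$, do the same and then overwrite column $j$ by $\mathbf 1_W$. Properties 1 to 3 hold by construction.

Given $(\omega,j)$, apply Lemma C.3, with $Y$ providing the base laws and $Y'$ the alternatives. By convexity, it suffices to bound the expectation of its right side over $(\omega,j)$. Its terms do not depend on $\omega_j$.

Fix a cut $C$ and a worker $i$. Let $\sigma_{ij}$ be the standard deviation of entry $(i,j)$ under $\mathbb Q_\omega$. Let $\kappa_{ij}$ be the distance between the laws of $C$ under $\mathbb Q_\omega$ with that entry set to $1$ and to $0$. Lemma C.4 gives $\mathbb E[\sigma_{ij}\kappa_{ij}]\le\zeta/2$, and so
$$\mathbb E[\sigma_{ij}\kappa_{ij}\mid s_j=s]\le3\zeta/2\qquad\text{for }s=0,1,2.\tag{5}$$

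**Singleton groups.** A singleton outside $W_0$ contributes zero. A worker $i\in W_0$ contributes one term for each of its two adjacent cuts. Each term has expectation $(1-\eta)\,\mathbb E[\kappa_{ij}\mid s_j=0]$. Since $\sigma_{ij}=\sqrt{\eta(1-\eta)}$, inequality (5) bounds the two terms together by $3\zeta/\sqrt\eta$.

**End groups.** The group containing $W_s$, for $s\in\{1,2\}$, contributes one term. It is the distance between the laws of the adjacent cut under $\mathbb Q_\omega$ with $\omega_j=(s,0)$ and with $\omega_j=(s,1)$.

For $\omega_j=(s,\mu)$, this law is a polynomial in $\mu$. Its derivative is the sum, over $i\in W_s$, of the differences between the laws with entry $(i,j)$ set to $1$ and to $0$. The term is thus at most $\int_0^1\sum_{i\in W_s}\kappa_{ij}\,d\mu$. Here $\sigma_{ij}=\sqrt{\mu(1-\mu)}$, so the expectation of this integral is
$$\pi\sum_{i\in W_s}\mathbb E[\sigma_{ij}\kappa_{ij}\mid s_j=s]\le\tfrac{3\pi}2|W_s|\zeta .$$

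Adding the terms gives at most $\frac{3\pi}2(|W_1|+|W_2|)\zeta+3|W_0|\zeta/\sqrt\eta\le\alpha$. ∎

#### C.3.3 Proof of Lemma C.2

For $l=0$, take $Z=Z'=\mathbf 1_W$. Now let $l\ge1$. Since $b_l=2b_{l-1}+t$ and $n=2(n-q)+t$, we can split $W$ into $W_0,W_1,W_2$ with
$$|W_0|\le t,\qquad|W_1|,|W_2|\le\min\{b_{l-1},\,n-q\}.$$
Take $(Y,Y')$ from Lemma C.1. For $s=1,2$, take $(Z_s,Z_s')$ from the induction hypothesis for $W_s$, with columns indexed by the cyclic group $\mathbb G$ of order $k^{l-1}$. Draw uniform shifts $\tau_1,\dots,\tau_k\in\mathbb G$. The three pairs and the shifts are mutually independent.

For $a=(a_1,a_2)\in\mathbb G^2$, define a matrix $\Phi_a(Z_1,Z_2,Y)$ with columns $(x,j)\in\mathbb G\times[k]$ by
$$\Phi_a(Z_1,Z_2,Y)_{i,(x,j)}=\begin{cases}Y_{ij}\,(Z_s)_{i,\;x+\tau_j+a_s}&i\in W_s,\ s\in\{1,2\},\\ Y_{ij}&i\in W_0,\\ 0&i\notin W.\end{cases}$$
Let $a^*_s$ be the first index of a column of $Z_s'$ equal to $\mathbf 1_{W_s}$. Set
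$$Z=\Phi_0(Z_1,Z_2,Y),\qquad Z'=\Phi_{a^*}(Z_1',Z_2',Y').$$

**The planted column.** If column $j$ of $Y'$ is $\mathbf 1_W$, then so is column $(-\tau_j,j)$ of $Z'$.

**Closeness.** Row $i$ of $\Phi_a$ depends only on row $i$ of each argument, on $a$, and on the shifts. Replacing $Z_1$ by $Z_1'$, and then $Z_2$ by $Z_2'$, shows that $Z$ is $2(2^{l-1}-1)\alpha$-close to $\Phi_0(Z_1',Z_2',Y)$.

Next condition on $(Z_1',Z_2',Y)$. Each column $j$ of $Y$ vanishes on $W_1$ or on $W_2$, so at most one of the shifts $\tau_j+a_1$ and $\tau_j+a_2$ affects the matrix. These effective shifts are independent and uniform for every $a$. Hence $\Phi_0(Z_1',Z_2',Y)$ has the same law as $\Phi_{a^*}(Z_1',Z_2',Y)$.

Finally, replacing $Y$ by $Y'$ costs $\alpha$. The total is $(2^l-1)\alpha$.

**Weights.** We bound the expected maximum weight by unfolding the recursion. It forms a binary tree of depth $l$, with one matrix $Y$ at each internal node and a column of weight at most $b$ at each leaf.

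By property 1 of Lemma C.1, a column of $Z$ takes ones from at most one child of each node. Its weight is therefore at most $b$ plus the weights, on the respective sets $W_0$, of one column from each of at most $l$ matrices $Y$ along a path. Condition on all labels, reset columns and shifts. This determines the path and the columns used, while the entries on the sets $W_0$ remain independent $\mathrm{Ber}(\eta)$ variables.

So each of the $k^l$ columns has weight at most $b+X$, where $X$ is a sum of at most $ln$ such variables, and $\mathbb Ee^X\le e^{(e-1)\eta\, l n}$. By Jensen's inequality, the expected maximum is at most
$$b+\log\big(k^le^{(e-1)\eta\, l n}\big)\le b+l(2\eta n+\log k).\qquad∎$$

## D Trade-off: Proof of Theorem 4.4 and Corollaries 4.1 and 4.2

For the upper bounds we may assume $\varepsilon<1$, since decreasing $\varepsilon$ only strengthens privacy.

### D.1 Proof of Theorem 4.4

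Run RankSieve with $R=\lceil\log n\rceil$. Then $\lambda=O(\log n)$, $n-q=\Theta(n)$ and $K\le n^{2-\Omega(1)}$. Theorem 4.2 gives, uniformly over inputs,
$$\mathbb E[\mathcal L(\hat\theta)]\le2^{-L}\mathcal L_\star+(1-2^{-L})\tfrac{2q}n+o(1).\tag{6}$$
Together with Theorem 4.1 and $\mathcal L\le1$, this proves both upper bounds.

For $L=0$, the lower bound follows from constant losses equal to $u$. For $L\ge1$, apply Theorem 4.3 with
$$|W|=\lceil(1-u)n\rceil,\qquad b=\big\lceil(2^{-L}(|W|+t)-t)_+\big\rceil,\qquad k=\lfloor d^{1/L}\rfloor,\qquad\eta=n\Big(\frac{3e^\varepsilon}{\sqrt k}+\delta\Big).\tag{7}$$
Since $k\ge n^{2+\Omega(1)}$ and $\delta=o(1/n)$, we have $\eta\to0$, and the bound of that theorem is $b+o(n)$. The resulting input has $\mathcal L_\star\le u$ and
$$\mathbb E[\mathcal L(\hat\theta)]\ge1-\tfrac bn-o(1)\ \longrightarrow\ \min\{1,\ 2^{-L}u+(1-2^{-L})2\beta\}.$$
Taking $u=0$ gives the lower bound on the excess loss. ∎

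### D.2 Proof of Corollary 4.1

Suppose first that $1-\phi\le(2^L-1)(2\beta-1)$, which forces $L\ge1$. Apply Theorem 4.3 with $W=\mathcal H$ and with $b,k,\eta$ as in (7). Then $b=o(n)$. Some model suits every honest worker, while the output suits $o(n)$ workers in expectation. Hence $\varrho\ge1-o(1)$.

Suppose now that the strict inequality of the corollary holds. Round the losses to bits once. In expectation, this changes $\mathcal L_{\mathcal H}$ by $o(1)$ uniformly over the models. For a constant $T$, call RankSieve $T$ times with budget $(\varepsilon/T,\delta/T)$ and fresh masks. After each call, every worker suited by the output privately *retires*, by setting all its losses to $1$. Return one of the $T$ outputs uniformly at random. By composition, this procedure is $(\varepsilon,\delta,q)$-SecLDP.

Let $s_j$ count the honest workers who are suited by a fixed best honest model and have not retired before call $j$. By (6), call $j$ retires at least
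$$2^{-L}\big(\mathbb Es_j-(2^L-1)t\big)-o(n)$$
workers in expectation. At most $n$ workers retire in total, and $s_j$ is non-increasing. Therefore
$$\mathbb Es_{T+1}\le\bar s:=(2^L-1)t+2^Ln/T+o(n).$$
Choose $T$ large enough that $n-f-\bar s=\Omega(n)$.

The $T$ outputs together suit at least $s_1-s_{T+1}$ honest workers. The returned model thus suits at least $(s_1-\bar s)/T$ of them in expectation. Since $s_1\le n-f$, its excess loss is at most
$$\frac{s_1-(s_1-\bar s)/T}{n-f}\le1-\frac{n-f-\bar s}{T(n-f)}=1-\Omega(1).\qquad∎$$

### D.3 Proof of Corollary 4.2

Here $t=0$. For part 1, take $L=\lfloor\frac14\log_2n\rfloor$ and $R=2$. Then $K\le n$ and $\lambda=O(\log^2n)$. By Theorem 4.2, the expected number of suited workers is at least
$$2^{-L-1}n-\sqrt n\,(\log n)^{O(1)}\ge n^{3/4}/3 .$$

For part 2, apply Theorem 4.3 with $W=[n]$, $b=1$, $L=\lceil\log_2n\rceil$, $k=n^8$ and $\eta=1/n$. Its bound is $1+O(\log^2n)+O(n^{-1/2})$. ∎
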